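# Deciding Polynomial Invariants of Graded Multi-Case Data-Aware BPMN with Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend data-aware BPMN with polynomial arithmetic, sums over the repository, and many-to-many numeric tables. We ask whether a polynomial equation, possibly containing sums and joins, holds throughout every execution, for every catalog and any number of identified cases and tuples. We give a backward reachability procedure that terminates, decides this question, and computes a cutoff on the number of cases. The result assumes that the catalog is acyclic and its values are used locally, that records form a fixed ownership tree, that numeric guards are disequalities, and that the process is *graded*. Grading is a syntactic bound on the degree of the data flowing through joins and into sums. Within these limits, computed numbers can be fed back and combined across cases. For processes without sums we prove a dichotomy: a specification of the permitted data flows has a decidable safety problem exactly when it admits a grading. With sums, quadratic bulk updates lead to undecidability.

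## 1 Introduction

A process that handles orders, payments or stock is correct only if its numbers add up, however many cases run together and whatever the database contains. Data-aware BPMN (DAB), due to Calvanese, Ghilardi, Gianola, Montali and Rivkin [1], supports this kind of parameterized verification for qualitative properties, building on array-based artifact systems [2]. Its decidable classes have two major gaps. With unboundedly many cases, updates may not mention the case identifier **self**, so even the running example of [1] is covered only for boundedly many cases. There is also no arithmetic, which [1] poses as its first open direction.

Other work supports arithmetic at the price of storage, feedback or termination. The classes of [3, 5] have finitely many variables and restrict the arithmetic or its feedback. Hierarchical artifact systems [4] allow polynomial inequalities, but their updatable relations hold only identifiers, and their internal services preserve only input variables. Relational action bases [6] combine unbounded storage with linear arithmetic, but their decidable cases come from the arithmetic-free fragments of [2]. We know of no result in this line that decides whether the stored total of every order always equals the sum of quantity times price over its items.

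In this work we introduce *quantitative DABs* (QDABs) and decide such questions. Cases own their tuples through **self**. Numbers are updated by polynomials, individually or in bulk, and are aggregated by sums over many-to-many joins. Throughout, the catalog is acyclic, its values are used locally as in [1], ownership is a fixed tree, and numbers are tested only by disequalities. We prove three results.

- For *graded* QDABs, backward reachability terminates and decides polynomial equations with sums. It also bounds the number of steps, cases and tuples needed for a counterexample (Theorem 1).
- Without sums, grading is the exact boundary of decidability among specifications of the permitted data flows (Theorem 2).
- With sums, the additional grading condition cannot be dropped: two bulk-updated columns can encode a counter with a zero test (Theorem 3).

The termination proofs of [1, 2] rely on there being finitely many atoms over finitely many variables. A single assignment $x:=x+1$ destroys this. We instead represent sets of states by nonvanishing polynomials and replace subsumption by polynomial division.

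Several ingredients have earlier sources. Backward propagation of polynomials is due to Müller-Olm and Seidl [7] for finitely many variables; see also [8]. The division argument comes from equivariant Gröbner bases [9–11], including their versions for modules [12] and nested index sets [13]. The closest decision results concern zeroness of orbit-finite polynomial automata [14] and of weighted register automata [15]. Roughly, these correspond to our sum-free fragment with only unary tables, and with only linear updates, respectively. Maintaining sums through auxiliary views is an idea from incremental query evaluation [16]. Our contributions are the grading that lets these mechanisms work together, the resulting theorem for processes with catalogs and aggregation, and the two boundary theorems. Our class is incomparable with those of [3–5], which allow order comparisons, and with the tree-like systems of [2], which allow pointers to change.

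## 2 Quantitative Data-aware BPMN

We keep the block-structured control flow of [1] and change the data it operates on. As in the array-based semantics of [1], cases and tuples occupy slots of a finite structure of arbitrary size.

### 2.1 The Data Schema

**Catalog.** A *catalog* is a finite signature $\Sigma$ of types, constants and unary functions, representing foreign keys and attributes. It is *acyclic*: the functions form no directed cycle among the types. Every type has a constant `undef`, and $f(x)=\mathtt{undef}$ iff $x=\mathtt{undef}$. A type may be declared finite, in which case constants name all its values. We call values of these types *references*. The catalog also has finitely many *amounts*, which are functions from identifier types to $\mathbb Q$. A catalog instance interprets all these symbols, with finitely many identifiers.

**Definition 1.** A *data schema* consists of:

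- a catalog;
- a finite rooted tree of *sorts*, each with a list of reference types;
- finitely many *tables*, each with a nonempty list of argument sorts and an *initial range*, which is a finite subset of $\mathbb Q$ or an infinite interval of $\mathbb Z$ or $\mathbb Q$.

Some unary tables are *flags*, and take only the values $0$ and $1$.

A *skeleton* is a finite tree of sorted *objects*. Its root has the root sort, and the parent of an object, called its *owner*, has the parent sort. A *subtree* is a set of objects that contains the root and is closed under owners. A *snapshot* on a skeleton stores a tuple of references in each object, and a rational *entry* $T(\vec a)$ for each table $T$ and each well-sorted tuple $\vec a$ of objects. It is *initial* if all references are `undef` and each entry lies in the initial range of its table.

Unary tables serve as numeric case variables and columns. Tables of higher arity represent relationships between arbitrary objects.

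### 2.2 Tasks, Events, and Updates

A step starts with a *choice* of three kinds of values:

- objects $\vec e$;
- numeric inputs $\vec y$, each from a declared infinite interval of $\mathbb Z$ or $\mathbb Q$;
- reference inputs, each attached to one variable in $\vec e$.

The *group* of $e\in\vec e$ consists of the references stored in $e$ and the inputs attached to $e$.

An *object term* is an object variable, $\mathit{root}$, or $\mathit{own}(t)$. A *local test* is a quantifier-free $\Sigma$-formula about one group, or about the references stored in one object $t$. A *condition* is a Boolean combination of flags, equalities between object terms, and local tests.

**Definition 2.** *Expressions* are generated by
$$h ::= q \mid y \mid c(r) \mid [\varphi] \mid T(\vec t\,) \mid h+h \mid h\cdot h \mid \textstyle\sum_{z\prec t} h .$$
Here $q\in\mathbb Q$, $c$ is an amount, $r$ is a $\Sigma$-term over one group, and $[\varphi]\in\{0,1\}$ is the truth value of a condition. The sum ranges over the objects owned by $t$ that have the sort of $z$.

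Nested sums range over all objects of a sort, so expressions include `SUM` and `COUNT` over joins.

**Definition 3.** A *rule* consists of a choice and:

- an expression $g$, its *guard*;
- an expression $u_T(\vec x)$ for each table $T$, of the form $[\varphi]$ if $T$ is a flag;
- for each sort, a case distinction by conditions that gives the new references of an object $x$. Each branch is a tuple of $\Sigma$-terms over a single group, or over the old references of $x$.

The rule can fire if $g\ne0$. All entries $T(\vec x)$ then receive $u_T(\vec x)$, and all references are updated, simultaneously.

Thus references from different records are neither compared nor mixed. This is what we mean by using them *locally*. Numbers and flags are exempt from this restriction.

We omit updates that change nothing. We write $T(e):=h$, with $h$ not mentioning $x$, for $u_T(x)=[x=e]\,h+[x\ne e]\,T(x)$. Guards are closed under conjunction (products) and disjunction (sums of squares). For $\mathbb N$-valued $h$, the test $h\ge k$ is expressed by $h(h-1)\cdots(h-k+1)\ne0$.

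### 2.3 Process Schema and Execution Semantics

**Definition 4.** A *QDAB* is a data schema with a finite set of rules. A *run* fixes a catalog instance and a skeleton, starts from an initial snapshot, and fires finitely many rules.

A BPMN diagram is compiled into rules as in [1]. Cases form a sort under the root. A repository relation with one case-identifier column, unchanged after insertion, becomes a sort under the cases, and that column becomes $\mathit{own}$. Relations without such a column become sorts under the root. Flags record block lifecycles, finite-valued variables, and which slots are in use. A task chooses its case, the tuples it reads, and a free slot if it inserts.

The strongly local update formats behind the termination proofs of [1] are rules without numbers. We follow the reading used in those proofs: a step that loads references from a tuple into a case does not also keep old references of that case.

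**Example 1.** Cases have sort *Order*. Sort *Item* lies under *Order*, and *Product* under the root. The tables are $\mathit{price}(p)$, initially arbitrary, and $\mathit{qty}(i)$, $\mathit{total}(o)$, $\mathit{For}(i,p)$, initially $0$. Leaving out the flags, there are three tasks.

- `AddItem` chooses a free slot $i$ of order $o$, a product $p$ and an input $y$. It sets $\mathit{qty}(i):=y$ and $\mathit{For}(i,p):=1$, and adds $y\cdot\mathit{price}(p)$ to $\mathit{total}(o)$.
- `Scale` multiplies $\mathit{total}(o)$ and the quantities of all items of $o$ by an input $y$.
- `Reprice` adds $y$ to $\mathit{price}(p)$. For every order $x$, it adds $y\sum_{z\prec x}\mathit{For}(z,p)\,\mathit{qty}(z)$ to $\mathit{total}(x)$. ◁

## 3 Parameterized Verification of Safety Properties

### 3.1 Verification Problems for QDABs

A *property* is a choice together with an expression $f$. A snapshot *violates* it if $f\neq0$ for some values of the choice. A QDAB is *safe* for a finite set of properties if no run, over any catalog instance and skeleton, reaches a violation. Safety therefore says that the equations $f=0$ are invariants. Taking $f=[\varphi]$ gives ordinary reachability.

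A *grading* gives each table a *rank* $\rho(T)\in\mathbb N$ and a *weight* $\omega(T)\in\mathbb N\cup\{\infty\}$. Flags have rank and weight $0$. All other tables have positive weight, and tables of arity at least two have positive rank.

The rank of an expression is its degree in the ranked tables. It is $\rho(T)$ for $T(\vec t\,)$ and $0$ for other atoms. It takes the maximum at $+$, adds at $\cdot$, and is unchanged by $\sum$.

For a set $X$ of object variables, put $\omega_X(h)=0$ if no variable of $X$ is free in $h$. Otherwise put
$$\omega_X([\varphi])=0,\qquad \omega_X(T(\vec t\,))=\omega(T),\qquad \omega_X(\textstyle\sum_{z\prec t}h)=1+\omega_{X\cup\{z\}}(h),$$
again taking the maximum at $+$ and adding at $\cdot$. The *width* of $\sum_{z\prec t}h$ is $1+\omega_{\{z\}}(h)$.

**Definition 5.** A QDAB with its properties is *graded* if some grading satisfies:

- **(G1)** every guard has rank $0$, and $\rho(u_T)\le\rho(T)$ for every update;
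- **(G2)** $\omega_{\vec x}(u_T)\le\omega(T)$ for every update, and every sum in a rule or property has finite width.

By (G1), data that pass through a many-to-many table cannot reach guards or be fed back through such a join indefinitely. By (G2), bulk updates do not increase the degree of summed data. Without sums, (G2) is vacuous: give every non-flag table weight $\infty$. Properties may have any rank. Once the infinite weights are guessed, the conditions are linear constraints over $\mathbb N$, so a grading can be found if one exists.

**Example 2.** In Example 1, the totals are correct if the following expression always vanishes:
$$\mathit{total}(o)-\sum_{z\prec o}\ \sum_{v\prec \mathit{root}}\mathit{For}(z,v)\,\mathit{qty}(z)\,\mathit{price}(v).$$
Give rank $1$ to $\mathit{For}$ and $\mathit{total}$, and rank $0$ to the other tables. Give weight $3$ to $\mathit{total}$ and weight $1$ to $\mathit{For}$, $\mathit{qty}$ and $\mathit{price}$. Then (G1) and (G2) hold. ◁

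### 3.2 Translating QDABs into Polynomial Array-Based Systems

Our procedure $\mathsf{BackReach}$ has four stages, each proved correct in an appendix.

1. It replaces references by flags and numeric columns (Appendix A).
2. It replaces sums by finitely many auxiliary tables. Condition (G2) makes this possible (Appendix B).
3. It computes exact preimages of the violations until a fixpoint is reached, say after $K$ rounds. Condition (G1) forces termination (Appendix C).
4. It decides, by finitely many polynomial identity tests, whether a violation is reachable within $K$ steps (Appendix D).

### 3.3 Termination Results

**Theorem 1.** *On every graded QDAB with its properties, $\mathsf{BackReach}$ terminates and decides safety. Moreover, it computes $K$ and $N$ such that, if the QDAB is unsafe, some run of at most $K$ steps on a skeleton with at most $N$ objects reaches a violation.*

In particular, case-bounded verification is complete for graded QDABs, with a computable bound. The theorem covers integer inputs with nonlinear updates. In BPMN terms, it has the following consequence.

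**Corollary 1.** *Consider DABs with an acyclic catalog, multiset insertion, existential guards and local use of references. Suppose that* **self** *is the only case variable holding a case identifier, and that each relation has at most one case-identifier column, unchanged after insertion. Add numeric variables and columns, polynomial assignments and disequality guards, with conditions as filters. Safety is decidable for unboundedly many cases and tuples in each of these settings:*

1. *there are no sums, and bulk updates are arbitrary polynomials;*
2. *sums occur in guards, assignments and properties, and bulk updates are affine in the numbers of the updated record, with coefficients that depend on that record only through conditions.*

The hiring process of [1] falls under the first setting once its Boolean variables and symbolic date are kept in flags. Its safety is therefore decidable without a bound on the number of jobs.

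Invariants can also be discovered.

**Corollary 2.** *Let $f_1,\dots,f_m$ be properties over a common choice, graded together with a QDAB. One can compute the space of all $\lambda\in\mathbb Q^m$ for which $\sum_i\lambda_if_i=0$ is an invariant.*

### 3.4 Undecidability Results

Guards $h=0$, or order comparisons on computed numbers, immediately simulate two-counter machines [20]. We now show that the grading conditions are needed even with disequality guards.

Fix a tree of sorts and a set of non-flag tables, where tables of arity at least two have only non-root argument sorts. A *flow specification* consists of a set $\mathcal G$ of these tables and, for each table $T$, a finite family $\mathcal F(T)$ of multisets of tables. The family contains $\{T\}$ and is closed under sub-multisets.

A QDAB with these sorts and non-flag tables *conforms* to the specification if:

- its rules and properties have no sums;
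- its guards mention only flags and tables of $\mathcal G$;
- in each monomial of each multiplied-out $u_T$, the non-flag tables form a member of $\mathcal F(T)$.

The specification *admits a grading* if there are ranks, positive on tables of arity at least two and zero on $\mathcal G$, with $\sum_{U\in M}\rho(U)\le\rho(T)$ for all $T$ and all $M\in\mathcal F(T)$.

**Theorem 2.** *Safety is decidable for the QDABs conforming to a flow specification if and only if the specification admits a grading.*

The simplest negative instance is a binary table read by guards. It corresponds to a repository relation with two case-identifier columns.

**Theorem 3.** *With sums, safety is undecidable if (G2) is dropped. This holds with one non-root sort, no references, and five unary non-flag tables of rank $0$. The only non-affine dependence of an update on the updated object is multiplication by one read-only column.*

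## 4 Conclusion

We have shown that polynomial equations with aggregation are decidable for graded multi-case processes with identified cases, under the assumptions of Section 2. Ranks characterize the decidable sum-free flow specifications. For sums we have shown that a further condition is necessary, but not that (G2) is the weakest possible one.

Order comparisons on computed numbers remain outside the exact method. Replacing them by nondeterministic choices is sound for proving safety, but not complete. We have not implemented the procedure, and its precise complexity is open. It is not primitive recursive, since flags and bulk updates already express coverability in reset Petri nets [21].

## A Translation of References

The following lemma adapts the usual abstraction of local systems by types [1, 2] so that it also tracks amounts.

**Lemma 1.** *From a graded QDAB with properties one can compute finitely many graded ones without references or amounts, such that the following holds for every skeleton and every $n$. The original has an $n$-step run on that skeleton reaching a violation iff one of the new systems does.*

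*Proof.* For a tuple $\vec r$ of references, let $\langle\vec r\,\rangle$ be the $\Sigma$-substructure generated by $\vec r$ and the constants. The *profile* of $\vec r$ is the isomorphism type of $(\langle\vec r\,\rangle,\vec r\,)$. By acyclicity, tuples of given types have finitely many profiles, which can be listed. A profile determines all quantifier-free formulas about $\vec r$, and the profile of every tuple of terms over $\vec r$. Fix a term naming each element of each profile.

Build one system for each profile of the empty tuple. Read-only root tables with initial range $\mathbb Q$ hold the amounts of its elements. In each object, new flags record the profile of the stored references, initially that of the `undef` tuple. New unary tables hold the amounts of the remaining elements that these references generate. All new non-flag tables have rank $0$ and weight $\infty$.

Split each rule and property by selecting a profile for each group. Multiply the guard, or the property, by the condition that these profiles agree with the recorded ones. For the elements of a group's profile outside the stored substructure, take the amounts as new inputs from $\mathbb Q$.

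A local test on a group is now a constant, and one on stored references is a disjunction of flags. An amount $c(r)$ is an input, or an entry at a chosen object or the root. Each branch of a reference update uses one group or the old references of $x$. Hence conditions determine the new profile of $x$, and select its new amounts among the values just listed and its old amounts.

All this has rank $0$. Outside their own updates, the new non-flag tables occur only at chosen objects or the root, and so contribute no weight. The new system is therefore graded.

An original run gives a new one by reading off profiles and amounts. Conversely, take a new run. We build a catalog while following it, starting from the substructure of constants, and keep the recorded profiles and amounts true.

At a step, and at the final violation, treat each group in turn. Add a fresh copy of each element of its profile outside the stored substructure. Take function values from the profile and amounts from the inputs. Functions are unary, so old elements keep their attributes. The `undef` axiom holds element by element, and finite types receive no new values. The original rule can now fire with the corresponding effect. Extending the catalog does not change earlier tests or amounts, so the whole run is valid over the final catalog. ∎

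## B Translation of Sums

Consider a graded QDAB without references, and let $D$ bound the widths of its sums. Write conditions as polynomials in flags and brackets $[t=t']$. Bound variables are always renamed apart. For a rule $r$, let $\theta_r(h)$ replace each $T(\vec t\,)$ in $h$ by $u_T(\vec t\,)$. Its value before the step is the value of $h$ after it.

A *block* is an expression
$$\textstyle\sum_{z_1\prec t_1}\cdots\sum_{z_n\prec t_n} m\qquad(n\ge0),$$
where $m$ is a product of entries and brackets. Its *cost* is $n$ plus the weights of the entries in $m$. A *view* is a block with $n\ge1$ and cost at most $D$ such that:

- all its terms are variables, and each free variable occurs once;
- it has no bracket and no repeated flag entry, and each entry contains a bound variable;
- it has positive rank or exactly one free variable.

A view has at most $D$ bound variables and at most $D$ non-flag entries, and flags are unary. So there are finitely many views up to renaming. We treat each as a new table, whose arguments are its free variables and whose rank is that of the block.

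**Lemma 2.** *Every expression whose sums have width at most $D$ is effectively equivalent to a sum-free expression over tables and views, of no greater rank.*

*Proof.* **Expansion.** For any $X$, an expression $h$ is equivalent to a finite sum of products $c\cdot\beta$ with these properties:

- $\beta$ is a block of cost at most $\omega_X(h)$;
- $c$ is a product of subexpressions of $h$, whose free variables are free in $h$ and outside $X$;
- $\rho(c)+\rho(\beta)\le\rho(h)$.

This follows by induction on $h$. If no variable of $X$ is free, take $c=h$ and $\beta=1$. Otherwise an atom is itself a block, $+$ collects products, and $\cdot$ distributes and merges blocks. For $\sum_{z\prec t}h'$, expand $h'$ with respect to $X\cup\{z\}$ and move each $c$ outside the sum.

Now prove the lemma by structural induction. Only the case $\sum_{z\prec t}h$ needs an argument. Expanding $h$ with $X=\{z\}$ gives products $c\cdot\sum_{z\prec t}\beta$. The induction hypothesis handles the factors of $c$. It remains to treat a block of cost at most $D$.

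**Normalization.** Rewrite $\mathit{own}(z_i)$ to $t_i$ until each term is a bound variable or contains none. Drop brackets $[z_j=z_j]$. Any other bracket with a bound variable has the form $[z_j=s]$, where $s$ contains no bound variable or is some $z_i$ with $i<j$. Substitute $s$ for $z_j$, delete the sum over $z_j$, and multiply by $[\mathit{own}(s)=t_j]$. This preserves the value and removes a bound variable. Repeat until no bracket contains a bound variable.

Move factors without bound variables outside, and delete repeated flags. Regard each remaining occurrence of a term without bound variables as a separate argument. Neither cost nor rank has increased.

If the remaining block has positive rank, it is a view. If it has rank $0$, all its entries are unary. Its bound variables form a forest under $\prec$, and it factors into one block per tree. Each factor has exactly one argument, the owner of the top variable of the tree, and so is a view. ∎

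**Lemma 3.** *For every view $V$ and rule $r$, the expression $\theta_r(V)$ has rank at most $\rho(V)$, and its sums have width at most $D$.*

*Proof.* The rank bound follows from (G1). Next, if $X$ contains no variable chosen by $r$, then
$$\omega_X(\theta_r(h))\le\omega_X(h).$$
Indeed, substitution introduces no free variable of $X$ into a subexpression that had none. For an entry containing a variable of $X$, monotonicity of $\omega_X$ in $X$ and (G2) give $\omega_X(u_T(\vec t\,))\le\omega_{\vec x}(u_T)\le\omega(T)$. The other cases follow by induction.

Each sum in $V$ has width at most the cost of $V$. By the inequality, substitution does not increase that width. Every other sum in $\theta_r(V)$ is a copy of a sum in some $u_T$, with terms substituted for $\vec x$. Those terms contain no variable bound in $u_T$, so the width is unchanged. ∎

Add the views as tables, and update each $V$ by the sum-free form of $\theta_r(V)$. Replace all other expressions by their sum-free forms. The resulting system satisfies (G1), and its tables of rank $0$ are unary.

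Extend an original snapshot by the true values of the views. The two snapshots enable the same choices and violate the same properties, and their successors are again related in this way. Consequently, a bound on the distance to a violation that holds for *all* snapshots of the new system also holds for the original.

## C Backward Reachability

Consider a QDAB without references or sums that satisfies (G1). Let $W$ bound the ranks of its properties.

A *pattern* is a skeleton with a linear order on the children of each object. For a pattern $A$, let $R_A$ be the polynomial ring over $\mathbb Q$ whose variables are the entries $T(\vec a)$ on $A$. The rank of a polynomial is the largest rank of its monomials.

An *embedding* of skeletons is an injection preserving root, sorts and owners. It acts on polynomials by renaming variables. An embedding of patterns is *monotone* if it also preserves the order of children.

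A *cube* is a pair $(A,p)$ with $p\in R_A$ of rank at most $W$. A snapshot *satisfies* it if $p$ is nonzero under some embedding of $A$ into its skeleton. For a set $G$ of cubes, $[\![G]\!]$ denotes the snapshots satisfying at least one member.

**Lemma 4.** *The violations of a property are described by a computable finite set of cubes. So are the predecessors, under a rule, of the snapshots satisfying a cube.*

*Proof.* Take a cube $(A,p)$ and a rule with chosen objects $\vec e$. List up to isomorphism all triples $(B,\pi,\vec b)$, where $\pi:A\to B$ is an embedding, $\vec b$ interprets $\vec e$, and $B$ is the subtree generated by $\pi(A)$ and $\vec b$. There are finitely many. Order the children in each $B$ arbitrarily.

All terms and brackets of the rule can be evaluated in $B$. Since there are no sums, we obtain a polynomial
$$g\cdot\theta_r(\pi p)\in R_B[\vec y\,],$$
which has rank at most $W$ by (G1). Output $(B,q)$ for every coefficient $q$ of this polynomial with respect to $\vec y$.

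A snapshot has a successor satisfying $(A,p)$ iff one of these polynomials is nonzero under some embedding of $B$ and some inputs. For the forward direction, take $B$ to be the subtree generated by the witnesses. A polynomial in $\vec y$ vanishes on a product of infinite sets iff all its coefficients vanish, which proves the claim. For a property, use $f$ itself and the subtrees generated by $\vec b$. ∎

For monomials $m\in R_A$ and $m'\in R_B$, write $(A,m)\sqsubseteq(B,m')$ if $m'=n\cdot\pi(m)$ for some monotone embedding $\pi$ and some monomial $n$ **of rank $0$**. This relation is decidable.

**Lemma 5.** *Every infinite sequence $(A_i,m_i)$ with $\rho(m_i)\le W$ contains $i<j$ with $(A_i,m_i)\sqsubseteq(A_j,m_j)$.*

*Proof.* Write each monomial as
$$m^0\cdot L_1(\vec a_1)\cdots L_k(\vec a_k),$$
where $m^0$ has rank $0$ and each $L_h$ has positive rank. Then $k\le W$. Passing to a subsequence, assume that the list $L_1,\dots,L_k$ is always the same.

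Label each object $a$ by its sort, by the set of pairs $(h,l)$ such that $a$ is the $l$-th member of $\vec a_h$, and by the exponents in $m^0$ of the entries at $a$. Tables of rank $0$ are unary, so these labels determine the monomial. Compare the first two components by equality and the exponents componentwise. By Dickson's lemma this is a well-quasi-order.

Higman's lemma [17] states that finite sequences over a well-quasi-order are well-quasi-ordered by domination along a subsequence. A tree is a root label with a sequence of trees of smaller height. By induction on the height, which the sorts bound, there are therefore $i<j$ and a monotone embedding $\pi:A_i\to A_j$ that respects the label order.

Each pair $(h,l)$ occurs exactly once in each tree. Hence $\pi$ maps the positive-rank factors of $m_i$ exactly to those of $m_j$. Also $\pi(m_i^0)$ divides $m_j^0$, as required. ∎

**Lemma 6.** *One can compute $K$ such that every snapshot from which a violation is reachable can reach one within $K$ steps.*

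*Proof.* List the objects of a pattern in depth-first order. Order the variables $T(\vec a)$ first by table and then lexicographically by $\vec a$. Order monomials lexicographically, and let $\mathrm{lm}$ denote the leading monomial. This is a well-order in each $R_A$. Monotone embeddings preserve it, so $\mathrm{lm}(n\cdot\pi p)=n\cdot\pi(\mathrm{lm}\,p)$.

To *insert* a cube $(B,q)$ into $G$, repeat the following step while it applies. If $q\neq0$ and some $(A,p)\in G$ has $(A,\mathrm{lm}\,p)\sqsubseteq(B,\mathrm{lm}\,q)$, witnessed by $\pi$ and $n$, set
$$q:=q-c\,n\,\pi(p),$$
where $c\in\mathbb Q$ cancels the leading term. If the final $q$ is nonzero, add $(B,q)$ to $G$.

The loop stops because $\mathrm{lm}\,q$ decreases. The rank stays at most $W$ because $n$ has rank $0$. In a snapshot outside $[\![G]\!]$, each subtracted polynomial vanishes under every embedding of $B$. Insertion therefore enlarges $[\![G]\!]$ by exactly the snapshots that satisfy the original cube.

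Start from $G=\emptyset$ and insert the cubes of the properties. In each later round, insert the predecessor cubes, under all rules, of the cubes present at the start of that round. By Lemma 4, after $k$ such rounds $[\![G]\!]$ is the set of snapshots that can reach a violation within $k$ steps.

When a cube is added, its pattern and leading monomial are not $\sqsubseteq$-above those of any earlier cube. By Lemma 5, only finitely many cubes are ever added. So some round $K+1$ adds nothing, and $[\![G]\!]$ is then closed under predecessors. ∎

## D Proofs of the Termination Results

**Lemma 7.** *Given $K$ and a QDAB without references, possibly with sums, it is decidable whether a run of at most $K$ steps reaches a violation. One can compute $N$ such that, if there is such a run, there is one on at most $N$ objects.*

*Proof.* Fix rules $r_1,\dots,r_n$ with $n\le K$ and a property $f$, and rename their choices apart. Put
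$$w=g_1\cdot\theta_{r_1}\bigl(g_2\cdot\theta_{r_2}(\cdots g_n\cdot\theta_{r_n}(f)\cdots)\bigr).$$
Values for all the choices describe a run from $s$ to a violation iff $w\ne0$ in $s$.

Let $d$ be the number of summation signs in $w$. Multiplying out expresses $w$ as a linear combination of blocks with at most $d$ bound variables each. The coefficients are polynomials in the inputs.

Fix an initial snapshot $s$ and choices with $w\ne0$. Let $A$ be the subtree generated by the chosen objects. For any assignment to the bound variables of a block, their values together with $A$ form a subtree. Let $c(B)$ be the total contribution to $w$ of the assignments, over all blocks, for which that subtree is exactly $B$. Then $c(B)=0$ whenever $|B\setminus A|>d$. For the restriction of $s$ to any subtree $B\supseteq A$,
$$w(s|_B)=\sum_{A\subseteq B'\subseteq B}c(B').$$
Some $c(B)$ is nonzero. For an inclusion-minimal such $B$ we get $w(s|_B)=c(B)\ne0$. The snapshot $s|_B$ is initial and has at most $|A|+d$ objects. The size of $A$ is bounded by the number of object variables and the height of the sort tree. Maximizing over rule sequences and properties gives $N$.

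Now enumerate the rule sequences, the properties, the skeletons with at most $N$ objects, the chosen objects, and the initial entries with finite range. Each time, $w$ becomes an ordinary polynomial in the inputs and the remaining initial entries. These range independently over infinite sets. So $w$ can be made nonzero iff it is not the zero polynomial. ∎

*Proof of Theorem 1.* Apply Lemma 1. For each resulting system, eliminate the sums as in Appendix B and compute $K$ by Lemma 6. This bound holds for all snapshots, so it transfers back to the system with sums. Apply Lemma 7 to that system. Finally, take the largest $K$ and $N$ over the finitely many systems. Lemma 1 preserves run lengths and skeletons, so these bounds hold for the original QDAB. ∎

*Proof of Corollary 1.* Use the encoding of Section 2.3. All tables are unary, so give them rank $0$. Give the non-flag tables weight $\infty$ in the first setting and weight $1$ in the second. In the second setting, affine bulk updates and assignments to chosen objects have weight at most $1$, and all sums have finite width. Theorem 1 applies. ∎

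*Proof of Corollary 2.* Maintain a subspace containing the desired one, starting with $\mathbb Q^m$. Test each vector of a basis by Theorem 1. If all pass, the subspace is the answer. Otherwise, enumerate runs until a violation of a failing vector is found. The values of $f_1,\dots,f_m$ there give a linear equation that every invariant satisfies and the failing vector does not. Impose it and repeat. The dimension drops at most $m$ times. ∎

## E Proofs of the Undecidability Results

We reduce from the halting problem of two-counter machines started with zero counters [20]. Root flags hold the machine's control state and sequence the auxiliary steps.

### E.1 Proof of Theorem 2

If the specification admits a grading, every conforming QDAB is graded after multiplying out, with infinite weights. Theorem 1 applies.

For the converse, write $U\to T$ if $U$ occurs in a member of $\mathcal F(T)$. Call a table *linked* if it is reachable under $\to^*$ from a table of arity at least two. Consider two obstructions:

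- **(a)** some linked $V$ belongs to $\mathcal G$;
- **(b)** some multiset $\{U,V\}\in\mathcal F(T)$ has $T\to^*U$ and $V$ linked.

If neither occurs, there is a grading. Give unlinked tables rank $0$; their updates involve only unlinked tables. Treat the linked strongly connected components $C$ in topological order. For $T\in C$, a member of $\mathcal F(T)$ containing a table of $C$ has only unlinked tables besides that one occurrence, since (b) fails. Every other member contains only tables already ranked. A sufficiently large common positive rank for $C$ thus meets all constraints. The ranks vanish on $\mathcal G$ since (a) fails.

So suppose (a) or (b) holds. Fix a simple path to $V$ from a table $L$ of arity at least two. We encode counters by paths, as is standard for nets with pairs of data [18].

**Counters.** All entries start at $0$. First flag one *spare* object of each sort. The entry of a table at spare objects is its *register*. Write $L(a,b)$ for the entry whose further arguments, if any, are spare.

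A counter with value $n$ consists of distinct non-spare objects $a_0,b_1,a_1,\dots,b_n,a_n$ with
$$L(a_{i-1},b_i)=L(a_i,b_i)=1\qquad(1\le i\le n).$$
Flags mark the objects of each counter, its bottom $a_0$ and its top $a_n$.

An increment takes two objects never used before, sets the two entries and moves the top. A zero test checks that the top is the bottom. A decrement chooses objects $b$ and $a'\ne a_n$ of this counter and *asserts* $L(a_n,b)=1$ and $L(a',b)=1$. It then removes $a_n$ and $b$ and makes $a'$ the top. Objects are never reused, so both assertions are true exactly when $n>0$, $b=b_n$ and $a'=a_{n-1}$.

**Assertions.** An asserted entry $\beta$ is always $0$ or $1$. Along an edge $P\to Q$, a conforming rule can copy an entry of $P$ to the register of $Q$, since $\{P\}\in\mathcal F(Q)$. In case (a), copy $\beta$ along the fixed path and use the register of $V$ as a guard. The property is the halting flag.

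In case (b), let $C$ be the component of $T$. It contains $U$. Keep a bit $\alpha$, initially set to $1$, in all registers of $C$. A new value in one of these registers can be spread to the others by copying along edges of $C$. We implement an assertion by $\alpha:=\alpha\beta$. Below, table names denote their registers.

- If the fixed path avoids $C$, copy $\beta$ to $V$. Set $T:=U\cdot V$ and spread the result.
- Otherwise $V\in C$, because $V\to T$. Let $Z$ be the first table of $C$ on the path. Copy $\beta$ to the preceding table, or read it directly if $Z=L$. Add it to $Z$ and spread $t=\alpha+\beta$. Set $T:=(UV-U)/2$ and spread again. The result is $t(t-1)/2=\alpha\beta$.

All these updates conform. The property is the halting flag times the register of $T$.

In both cases, a violation requires all assertions to be true, and hence a faithful halting computation. Conversely, a halting computation can be simulated on a sufficiently large skeleton. ∎

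### E.2 Proof of Theorem 3

Regard unary tables on the single non-root sort as vectors with pointwise multiplication. Their inner product is the expression
$$\langle u,v\rangle=\textstyle\sum_{z\prec\mathit{root}}u(z)v(z).$$
Let $\xi$ be a read-only table with initial range $\mathbb Z$, and suppose it takes $n$ distinct values. The polynomials in $\xi$ span a space of dimension $n$. Orthogonalizing $1,\xi,\dots,\xi^{n-1}$ gives nonzero orthogonal vectors $p_0=1,p_1,\dots,p_{n-1}$, where $p_k$ is monic of degree $k$ in $\xi$. Put $p_{-1}=p_n=0$.

Multiplication by $\xi$ is self-adjoint. This gives the three-term recurrence that underlies the Lanczos iteration [19]:
$$\xi p_k=p_{k+1}+a_kp_k+b_kp_{k-1},\qquad b_k=\frac{\langle p_k,p_k\rangle}{\langle p_{k-1},p_{k-1}\rangle}\ne0\quad(1\le k<n).$$

Represent a counter value $k\le n-2$ by two tables $(u,v)$ that are nonzero multiples of $(p_k,p_{k+1})$. Initialize them by $u:=1$ and $v:=\langle1,1\rangle\xi-\langle\xi,1\rangle$, guarded by the new $v$ having nonzero squared norm. Define
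$$\Lambda(u,v)=\langle u,u\rangle\langle v,v\rangle\,\xi v-\langle v,v\rangle\langle\xi v,u\rangle\,u-\langle u,u\rangle\langle\xi v,v\rangle\,v .$$
This is $\langle u,u\rangle\langle v,v\rangle$ times the component of $\xi v$ orthogonal to $u$ and $v$. By the recurrence, $\Lambda(u,v)$ and $\Lambda(v,u)$ are obtained from $p_{k+2}$ and $p_{k-1}$, respectively, by multiplication with nonzero scalars. The counter operations are then as follows.

- **Increment:** require $\langle\Lambda(u,v),\Lambda(u,v)\rangle\ne0$, and set $(u,v):=(v,\Lambda(u,v))$.
- **Decrement:** require $\langle\Lambda(v,u),\Lambda(v,u)\rangle\ne0$, which holds iff $k>0$, and set $(u,v):=(\Lambda(v,u),u)$.
- **Zero test:** require $\langle u,1\rangle\ne0$, which by orthogonality holds iff $k=0$.

Use one pair of tables for each counter, and let the property be the halting flag. Every run simulates the machine faithfully. An increment blocks only when $k=n-2$, so every halting computation is simulated for large enough $n$. The five tables are unary and can all have rank $0$. The only non-affine dependence on the updated object is through $\xi u$ and $\xi v$. ∎
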